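# On credible bounds for linear functionals in the Gaussian white noise model: a factor of two

Claude

*Autonomous unpublished manuscript*

**Abstract:** From a study of Gaussian priors in the white noise model, Leahu (2011) concluded that good frequentist coverage requires a parameter set of prior mass zero. We examine this conclusion for arbitrary priors, with coverage required uniformly over linear functionals. Suppose that the prior charges a set $\Theta\subset\ell^2$ but no finite-dimensional subspace. Then one-sided credible bounds of nominal error $\alpha<1/2$ have a worst-case frequentist error whose prior average over $\Theta$ is asymptotically at least $2\alpha$. For $\alpha<1/4$ the factor two is optimal: we construct such a prior on $\ell^2$ for which this error converges to $2\alpha$ in prior mean. For Leahu's Gaussian priors on $\ell^2$ it equals one almost surely. Under the new prior, the worst-case error of equal-tailed intervals converges in prior mean to its nominal value. Moreover, at prior-almost every parameter, all closed convex sets of credibility $1-\alpha$ cover simultaneously with asymptotic probability at least $1-8\alpha$. Finally, unless the prior predictive law is singular to the true law of the data, the Bernstein-von Mises statement fails already on half-spaces, for every centring and every parameter outside a subspace of at most countable dimension.

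**AMS subject classifications:** Primary 62G15, 62G20; secondary 62F15, 28C20.

**Keywords and phrases:** Credible sets, Bernstein-von Mises theorem, ham sandwich theorem, half-space depth.

## Introduction

In a regular parametric model, the Bernstein-von Mises (BvM) theorem states that

$$\|\mathfrak L(\Delta|X)-\mathfrak L(\Delta|\theta)\|_V\to0\quad\text{in }\mathbb P_\theta\text{-probability},\tag{1}$$

where $\Delta$ is the difference between an efficient estimator and the parameter. One consequence is that posterior quantiles of linear functionals are asymptotic confidence bounds, uniformly in the functional. We ask how much of this consequence survives in the model

$$X=\theta+\sigma_n\varepsilon,\qquad\theta\in\ell^2,\quad\sigma_n\downarrow0,\tag{2}$$

where $\varepsilon$ has independent standard Gaussian coordinates.

Cox [4] and Freedman [7] showed that for Gaussian priors with polynomially decaying variances, Bayesian and frequentist assessments of the error disagree at almost every draw from the prior. Leahu [10] treated all priors $\bigotimes_k\mathcal N(0;\tau_k^2)$ and proved that (1) holds on $\ell^2$ exactly when $\sum_k\tau_k^{-4}<\infty$. These priors give $\ell^2$ mass zero. For polynomially decaying variances he also proved that credible balls cover on a Sobolev space, again of prior mass zero. His overall conclusion was that null prior mass is necessary for positive coverage results.

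Some uniformity is needed for this conclusion to be true. Almost sure BvM statements for one fixed functional, and in a weak topology, appear in [10] itself, and Castillo and Nickl [3] developed the weak theory for a wide class of priors. Szabó, van der Vaart and van Zanten [14] obtain coverage on sets of full prior mass after inflating the radius of a credible ball. Knapik, van der Vaart and van Zanten [9] determine the coverage for individual functionals under Gaussian priors. Obstacles to estimating all linear functionals by plugging in a single estimator appear in [1, 11]; those concern rates of convergence. We know of no earlier coverage bound over linear functionals that applies to all infinite-dimensional priors, nor of a prior that attains one.

Call a prior *infinite-dimensional* if it gives mass zero to every finite-dimensional subspace. We reach three conclusions.

- For one-sided bounds, Leahu's conclusion holds for every infinite-dimensional prior. On average over any subset of $\ell^2$ of positive prior mass, a 95% credible bound for the worst functional is asymptotically at best a 90% confidence bound (Theorem 1).
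- Statement (1) can hold on all of $\ell^2$ only if the prior predictive law is singular to the true law of the data. This remains so when total variation is replaced by the distance over half-spaces (Theorem 2).
- The figure of 90% is attained. For equal-tailed intervals Leahu's conclusion fails: under a suitable infinite-dimensional prior on $\ell^2$, their worst-case error tends in prior mean to the nominal one (Theorem 3).

Section 1 contains preliminary results, Section 2 the lower bounds and Section 3 the construction. Two technical lemmas are stated in Section 4, and the proofs are given in Section 5.

## Notations and conventions

A prior $\pi$ is a Borel probability measure on $\mathbb R^\infty$, and $\vartheta$ denotes a draw from it. For $t\in\mathbb R^\infty$, $\mathbb P_t$ is the law of $t+\sigma_n\varepsilon$. The predictive law is $m=\int\mathbb P_t\,\pi(dt)$ and the posterior is $\Pi(\cdot|X)$. Dependence on $n$ is often suppressed.

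We write $\gamma$ for the law of $\varepsilon$ or of finitely many of its coordinates, and $\Phi$ for the standard normal distribution function. The norms of $\ell^2$ and $L^1(\gamma)$ are $\|\cdot\|$ and $\|\cdot\|_1$, and $\|P-Q\|_V=\sup_A|P(A)-Q(A)|$. The unit vectors are $\mathbf e_k$, and $c_{00}$ is their linear span. A sequence $\psi$ acts by $\psi(t)=\sum_k\psi_kt_k$ wherever this series converges. Dimension always means algebraic dimension.

## 1. Preliminary results on Gaussian mixtures

We use three classical facts. For the first two see [2, Sections 2.4 and 2.5].

**Cameron-Martin Theorem:** The laws $\mathbb P_\theta$, $\theta\in\ell^2$, are mutually equivalent.

**Zero-One Law:** A Borel set that is invariant, up to $\gamma$-null sets, under all shifts by rational vectors of $c_{00}$ has $\gamma$-measure 0 or 1.

**Borsuk-Ulam Theorem:** A continuous odd map from the unit sphere of $\mathbb R^{q+1}$ to $\mathbb R^q$ has a zero.

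**Lemma 1.** *Let $\pi$ be a prior.*

*(i) If $m$ is not singular to $\mathbb P_0$, there is a Borel set $\Theta_0$ with $\pi(\Theta_0)>0$ such that the predictive law of $\pi(\cdot|\Theta_0)$ is equivalent to $\mathbb P_0$, and the posteriors of $\pi$ and $\pi(\cdot|\Theta_0)$ agree $\mathbb P_0$-a.s.*

*(ii) If $\Theta$ is Borel, then $\Pi(\Theta|X)\to1$ in $\mathbb P_\theta$-probability for $\pi$-almost every $\theta\in\Theta$.*

Part (ii) is a form of Doob's theorem [5]. The hypothesis of (i) holds whenever $\pi(\ell^2)>0$. It guarantees that the posterior is determined $\mathbb P_\theta$-a.s. for every $\theta\in\ell^2$. When it fails, the data fall in an $m$-null set, on which a version of the posterior has to be chosen.

For the rest of this section take $\sigma_n=1$, which is only a rescaling. Let $\mu$ be a prior with $\mu*\gamma\ll\gamma$. Such priors are the *randomized shifts* of Shamov [12], and they need not charge $\ell^2$. For Borel $H$ put

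$$M_H=\frac{d(\mu|_H*\gamma)}{d\gamma},\qquad L=M_{\mathbb R^\infty},$$

where $\mu|_H$ is the unnormalized restriction. The posterior mass of $H$ is $M_H(X)/L(X)$.

**Lemma 2.** *The family $\{M_H:H\text{ Borel}\}$ is relatively compact in $L^1(\gamma)$.*

This is close in spirit to the approximation theorem of [12]; we give a direct proof. It allows the ham sandwich argument of Stone and Tukey [13] to bisect nearly all posteriors, approximately, by a single hyperplane.

**Lemma 3.** *Suppose that $A$ is Borel and $\mu|_A$ charges no finite-dimensional subspace. Let $\mathbb V\subset\mathbb R^\infty$ be a finite-dimensional subspace and let $\eta>0$. There is $\psi\in\ell^1$, whose series converges on $\mathbb V$ and $\mu$-a.e., such that $\psi$ vanishes on $\mathbb V$, the law of $\psi$ under $\mu|_A$ has no atoms, and*

$$\big\|M_{A\cap\{\psi\ge0\}}-\tfrac12M_A\big\|_1\le\eta .$$

## 2. Lower bounds for arbitrary priors

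For a true parameter $\theta\in\ell^2$ and a functional $\psi$, put

$$p_\psi=\Pi\big(t:\psi(t)\ge\psi(\theta)\,\big|\,X\big).$$

The largest posterior $(1-\alpha)$-quantile of $\psi(\vartheta)$ lies below $\psi(\theta)$ exactly when $p_\psi<\alpha$. The corresponding equal-tailed interval misses $\psi(\theta)$ exactly when $\min(p_\psi,p_{-\psi})<\alpha$.

**Definition.** The worst-case one-sided and two-sided errors at $\theta$ are

$$\mathcal E_n(\theta,\alpha)=\sup_{\psi\in c_{00}}\mathbb P_\theta\{p_\psi<\alpha\},\qquad \mathcal E_n^\pm(\theta,\alpha)=\sup_{\psi\in c_{00}}\mathbb P_\theta\{\min(p_\psi,p_{-\psi})<\alpha\}.$$

Their nominal values are $\alpha$ and $2\alpha$. The functional is not allowed to depend on the data.

**Remark 1.** If $\psi^{(j)}\to\psi$ at $\theta$ and posterior-almost everywhere, Fatou's lemma gives $\limsup_jp_{\psi^{(j)}}\le p_\psi$. Hence the suprema may be restricted to rational $\psi$, and so are Borel functions of $\theta$. By truncation they may also be extended to all $\psi$ whose series converges at $\theta$ and posterior-almost everywhere.

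The priors $\bigotimes_k\mathcal N(0;\tau_k^2)$ of [10], with their conjugate posteriors, serve as a benchmark. For $\psi\ne0$,

$$\mathbb P_\theta\{p_\psi<\alpha\}=\Phi\Big(\frac{s_\psi\Phi^{-1}(\alpha)+b_\psi}{s'_\psi}\Big),\qquad \sup_\psi\frac{b_\psi^2}{s_\psi^2}=\sum_k\frac{\sigma_n^2\theta_k^2}{\tau_k^2(\sigma_n^2+\tau_k^2)} .$$

Here $s_\psi$ is the posterior standard deviation of $\psi(\vartheta)$, while $-b_\psi$ and $s'_\psi\le s_\psi$ are the bias and standard deviation of its posterior mean. Let $(\tau_k)\in\ell^2$ and $\alpha<1/2$. If $(\theta_k/\tau_k)\in\ell^2$, the series tends to zero and $\limsup_n\mathcal E_n(\theta,\alpha)\le\alpha$. Otherwise the series diverges. Consequently, for these priors,

$$\mathcal E_n(\theta,\alpha)=\mathcal E_n^\pm(\theta,\alpha)=1\quad\text{for all }n,\quad\pi\text{-a.s.}\tag{3}$$

### 2.1. Parameter sets of positive prior mass

**Theorem 1.** *Let $\pi$ be a prior on $\mathbb R^\infty$. Let $\Theta\subset\ell^2$ be a Borel set with $\pi(\Theta)>0$ such that $\pi(\cdot|\Theta)$ is infinite-dimensional. Then, for $0<\alpha<1/2$,*

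$$\liminf_{n\to\infty}\int\mathcal E_n(\theta,\alpha)\,\pi(d\theta|\Theta)\ge2\alpha,$$

*and $\limsup_n\mathcal E_n(\theta,\alpha)\ge2\alpha$ for $\pi$-almost every $\theta\in\Theta$. If $\pi(\Theta)=1$, the integral is at least $2\alpha$ for every $n$.*

### 2.2. The BvM statement at a fixed parameter

Theorem 1 permits conservative coverage on null sets, and Gaussian priors show that this occurs. Exact calibration can be excluded pointwise.

**Theorem 2.** *For every prior $\pi$ on $\mathbb R^\infty$ there is a subspace $\mathbb V_\pi$ of at most countable dimension with the following property. For every $n$ at which $m$ is not singular to $\mathbb P_0$, and every $\theta\in\ell^2\setminus\mathbb V_\pi$:*

*(i) $\mathcal E_n(\theta,\alpha)=1$ for all $\alpha>1/2$.*

*(ii) For every estimator $\hat\theta$ with values in $\mathbb R^\infty$, the error $\Delta=\hat\theta-\vartheta$ satisfies*

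$$\sup_{\psi\in c_{00}}\mathbb E_\theta\,d_K\big(\mathfrak L(\psi(\Delta)|X),\mathfrak L(\psi(\Delta)|\theta)\big)\ge\tfrac18,$$

*where $d_K$ is the Kolmogorov distance.*

*If $\pi$ is infinite-dimensional, no parameter in $\ell^2$ needs to be excluded.*

**Corollary 1.** *Suppose that (1) holds at every point of a set $\Theta\subset\ell^2$ whose span has uncountable dimension. The priors and estimators are arbitrary and may depend on $n$. Then, for all large $n$, the predictive law is singular to $\mathbb P_0$. In particular, the prior gives $\ell^2$ mass zero.*

### 2.3. Conclusions and remarks

Corollary 1 applies, for instance, to every Sobolev ball. Thus the need to leave $\ell^2$, found in [10], is caused neither by Gaussianity nor by independence of the coordinates. The threshold $1/2$ in Theorem 2(i) cannot be lowered, by the Gaussian calculation above. In general the bad functionals must vary with $n$, because [10, Lemma 1] gives an almost sure BvM statement for each fixed $\psi\in\ell^1$.

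## 3. A prior that attains the lower bound

### 3.1. The construction

Let $\nu_1=2$ and $\nu_{j+1}=2^{\nu_j}$, and define knots

$$x_i=\sum_{j\ge1}\frac1j\cdot\frac{i}{i+\nu_j},\qquad i\ge0.\tag{4}$$

They increase from $0$ to infinity extremely slowly. Let $F(x_i)=2^{-i}$, with linear interpolation between knots. By Lemma 8 (Appendix), $F$ is convex and decreases faster than any power.

For $u\in(0,1)$ and signs $s=(s_k)_{k\ge2}$ put

$$f_k(u)=F(k-u),\qquad t(u,s)=\big(u,\,s_2f_2(u),\,s_3f_3(u),\dots\big)\in\ell^2 .$$

Let $\pi_*$ be the law of $t(u,s)$ when $u$ is uniform and the signs are independent, fair and independent of $u$. Let $\Theta_*$ consist of those $t(u,s)$ for which

$$\inf_{k\ge2,\ i\ge0}(i+1)^2\,|k-u-x_i|>0.\tag{5}$$

Neither $\pi_*$ nor $\Theta_*$ depends on $\alpha$ or on the sequence $(\sigma_n)$.

**Theorem 3.** *The prior $\pi_*$ is infinite-dimensional and $\pi_*(\Theta_*)=1$. For $0<\alpha<1/4$ it has the following properties.*

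*(i) Both $\mathcal E_n(\cdot,\alpha)$ and $\mathcal E_n^\pm(\cdot,\alpha)$ converge to $2\alpha$ in $L^1(\pi_*)$.*

*(ii) For every $\theta\in\Theta_*$, $\limsup_n\mathcal E_n(\theta,\alpha)\le4\alpha$.*

*(iii) For every $\theta\in\Theta_*$, with $\mathbb P_\theta$-probability at least $1-8\alpha-o(1)$, the point $\theta$ belongs to every closed convex subset of $\ell^2$ of posterior mass at least $1-\alpha$.*

The idea is as follows. The data say almost nothing about the signs of the far coordinates. Their magnitudes, however, grow so fast in $u$ that a slight increase of $u$ overwhelms the true value of any linear combination of them, upwards for half of the sign choices. The near coordinates are affine in $u$ at the scale of the noise. At most one coordinate lies between these two regimes, and convexity controls it.

### 3.2. The local structure of the posterior

Fix $\theta=t(u_0,s^0)\in\Theta_*$ and write $\sigma=\sigma_n$. Put

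$$N=\lceil\log_2(1/\sigma)\rceil,\qquad y_-=x_{\lfloor N/2\rfloor},\qquad y_+=x_{8^N}+\sqrt\sigma .$$

Let $J$ be the largest integer with $J-u_0<y_+$, and let $W=[u_0-J\sigma,u_0+J\sigma]$. Call $n$ *regular* for $\theta$ if $J-u_0\le y_-$.

**Lemma 4.** *We have $J\to\infty$ and $J=O(\log N)$. The prior probability that $n$ is not regular tends to zero. For all large $n$:*

*(a) $\theta_k^2\ge\sigma/2$ for $2\le k<J$, and also for $k=J$ if $n$ is regular.*

*(b) If $k\ge2$ and $|\theta_k|\ge\sigma^2$, then $f_k$ is affine on $W$.*

*(c) On $W$ we have $\sum_{k>J}f_k\le\sigma^2$, and $\lambda_k=f_k'/f_k$ satisfies, almost everywhere,*

$$\lambda_{J+r}\ge8^{r-2}\sigma^{-3},\qquad\lambda_{J+r+1}\ge2\lambda_{J+r}\qquad(r\ge1).$$

Let $v=\mathbf e_1+\sum_{2\le k<J}s_k^0f_k'(u_0)\mathbf e_k$. Convexity gives $0\le f_k'\le F(k-2)$, so $1\le\|v\|\le C$ for an absolute constant $C$. Write $\Lambda(t)=(d\mathbb P_t/d\mathbb P_\theta)(X)$ and

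$$Z=\frac{\langle v,\varepsilon\rangle}{\|v\|},\qquad w=\frac1{1+\Lambda(\theta-2\theta_J\mathbf e_J)} .$$

Under $\mathbb P_\theta$, the variables $Z$ and $w$ are independent, $Z$ is standard normal, and $\mathbb E_\theta[1/w]=2$.

Let $Q$ be the random law under which $u$ and all the signs are independent, with:

- $u\sim\mathcal N(u_0+\sigma Z/\|v\|;\ \sigma^2/\|v\|^2)$;
- $s_k=s_k^0$ for $k<J$;
- $s_J=s_J^0$ with probability $w$;
- fair signs for $k>J$.

**Lemma 5.** *The total variation distance between $Q$ and the posterior law of $(u,s)$ tends to zero in $\mathbb P_\theta$-probability.*

**Lemma 6.** *For all large $n$ the following holds simultaneously for all $a\in\mathbb R$ and $\psi\in c_{00}$. Put*

$$D(u,s)=a(u-u_0)+\sum_{k>J}\psi_k\big(s_kf_k(u)-\theta_k\big).$$

*There are $u^*\in[u_0,u_0+J\sigma]$ and a set $T$ of Lebesgue measure at most $6\sigma^2$ such that, for $u\in W\setminus T$:*

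*(i) If $u>u^*$, each of the events $D>0$ and $D<0$ has probability $1/2$ under fair signs.*

*(ii) If $u\le u^*$ and $u^*>u_0$, then $\operatorname{sign}D=\operatorname{sign}(a(u-u_0))$ for every $s$.*

### 3.3. Conclusions and remarks

By Theorems 1 and 3, for $\alpha<1/4$,

$$\min_\pi\ \liminf_n\int\mathcal E_n(\theta,\alpha)\,\pi(d\theta)=\min_\pi\ \liminf_n\int\mathcal E_n^\pm(\theta,\alpha)\,\pi(d\theta)=2\alpha,$$

where the minima run over infinite-dimensional priors on $\ell^2$. In this averaged sense, one-sided bounds must lose a factor of two, while equal-tailed intervals need lose nothing.

The quantity $\inf_\psi p_\psi$ is the Tukey depth of the true parameter under the posterior. Dutta, Ghosh and Chaudhuri [6] showed that depth vanishes almost surely for a large class of product measures on $\ell^2$, which is the phenomenon behind (3). The proof of Theorem 3(iii) shows that under $\pi_*$ this depth stays bounded away from zero in probability.

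The prior can also be given full support. Mix its translates by a dense sequence of distinct vectors in $c_{00}$. These translates are mutually singular. Indeed, if $t(u,s)-t(u',s')$ equals a given nonzero $b\in c_{00}$, the far coordinates force $u=u'$, and a nonzero coordinate $b_k=\pm2f_k(u)$ then determines $u$. By Lemma 1(ii), the posterior asymptotically selects the correct translate. Hence (i) persists, and (ii) and (iii) hold almost surely.

The prior $\pi_*$ is an extremal example with very rapidly decaying coordinates, and no uniformity in $\theta$ is claimed. We have also not determined the best constant $c$ for which an infinite-dimensional prior on $\ell^2$ can satisfy $\limsup_n\mathcal E_n\le c\alpha$ almost surely when $\sigma_n^2=1/n$. Our results give $2\le c\le4$.

## 4. Appendix

The first lemma says that if a Gaussian mixture is close to $\gamma$, then so is each substantial part of it, with a bound independent of the dimension. Its proof is a truncated second moment argument of the kind used in minimax testing [8].

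**Lemma 7.** *Let $\mu$ be a probability measure on $\mathbb R^d$ and let $0\le g\le1$ be Borel. Put $\phi_t(x)=\exp(\langle t,x\rangle-\|t\|^2/2)$, $L_g=\int g(t)\phi_t\,\mu(dt)$ and $L=L_1$. Then*

$$\Big\|L_g-\int g\,d\mu\Big\|_1\le7\,\|L-1\|_1^{1/8}.$$

**Lemma 8.** *The knots (4) satisfy $x_i\to\infty$, $x_i=O(\log i)$ and $x_{8^i}-x_i\to0$. The function $F$ is convex, decreases faster than any power, and satisfies*

$$i/8\le-F'/F\le(i+3)^2/2\quad\text{on }(x_i,x_{i+1}).\tag{6}$$

## 5. Proofs of the results

**Proof of Lemma 1.** (i) Take $\sigma_n=1$. Choose a $\gamma$-null Borel set $S$ carrying the singular part of $m$. Enlarge it by countably many translates, so that it is invariant under the rational vectors of $c_{00}$. The Zero-One Law gives $\mathbb P_t(S)=\gamma(S-t)\in\{0,1\}$ for every $t$.

Put $\Theta_0=\{t:\mathbb P_t(S)=0\}$. Then $\pi|_{\Theta_0}*\gamma=m|_{S^c}$ is nonzero and absolutely continuous with respect to $\gamma$, whereas $\pi|_{\Theta_0^c}*\gamma$ is carried by $S$. The first measure is quasi-invariant under $c_{00}$. So the set where its density is positive is almost invariant, and has full $\gamma$-measure. Both assertions follow.

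(ii) Realize the observations as $X^{(n)}=\vartheta+B(\sigma_n^2)$, where $B$ has independent Brownian coordinates. For $j<n$, the differences $X^{(j)}-X^{(n)}$ are jointly independent of $(\vartheta,X^{(n)})$. Hence $\Pi(\Theta|X^{(n)})$ is the conditional probability of $\{\vartheta\in\Theta\}$ given $X^{(1)},\dots,X^{(n)}$. Since $X^{(n)}\to\vartheta$ coordinatewise, this martingale converges almost surely to $1_\Theta(\vartheta)$. Apply Fubini's theorem. $\square$

**Proof of Lemma 2.** Let $M_H^d$ and $L^d$ be the conditional expectations of $M_H$ and $L$ under $\gamma$, given the first $d$ coordinates. Thus

$$M_H^d=\int_H\phi_{(t_1,\dots,t_d)}\,\mu(dt).$$

The integrand is a Bochner integrable map into $L^1(\gamma)$. Approximating it by simple maps shows that $\{M_H^d\}_H$ is totally bounded for fixed $d$.

Let $d'>d$ and fix the first $d$ coordinates $x'$ of the observation. Apply Lemma 7 to the posterior law of $(t_{d+1},\dots,t_{d'})$ given $x'$. Take for $g$ the conditional probability of $H$ given $x'$ and these coordinates of $t$. This yields

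$$\int\frac{|M_H^{d'}-M_H^d|}{L^d}\,d\gamma\le7\Big(\int\Big|\frac{L^{d'}}{L^d}-1\Big|\,d\gamma\Big)^{1/8},$$

where the integrals run over coordinates $d+1,\dots,d'$. Integrate in $x'$ against $L^d\gamma$, use Jensen's inequality, and let $d'\to\infty$. We obtain

$$\sup_H\|M_H-M_H^d\|_1\le7\|L-L^d\|_1^{1/8}.$$

The right side tends to zero by martingale convergence. $\square$

**Proof of Lemma 3.** If $\mu(A)=0$, take $\psi=0$. Otherwise choose weights $0<c_k\le2^{-k}$ so small that the linear space $\mathbb B=\{t:\sum c_k|t_k|<\infty\}$ contains $\mathbb V$ and has $\mu$-measure one.

We first find, for any $d$, a $d$-dimensional space of functionals whose nonzero members are atomless under $\mu|_A$. Let $\psi^1,\dots,\psi^d$ be independent random sequences, each with independent coordinates uniform on $[-c_k,c_k]$. For nonzero $y\in\mathbb B$, the variable $\psi^i(y)$ has no atoms. So if $y_1,\dots,y_d\in\mathbb B$ are linearly independent, the vector $(\psi^i(y_j))_j$ lies in any given proper subspace with probability zero. The matrix $(\psi^i(y_j))_{i,j}$ is therefore almost surely invertible.

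Independent draws $t^0,\dots,t^d$ from $\mu(\cdot|A)$ are almost surely linearly independent. By Fubini's theorem we can fix $\psi^1,\dots,\psi^d$ such that $(\psi^i(t^j-t^0))_{i,j}$ is invertible for almost all draws. If a nontrivial combination of the $\psi^i$ had an atom, it would take the same value at all $d+1$ draws with positive probability. This would contradict invertibility.

By Lemma 2 there is a finite partition $B_1,\dots,B_q$ of the sample space such that every $M_H$ is within $\eta$, in $L^1(\gamma)$, of its conditional expectation given the partition. Take $d>q+\dim\mathbb V$, and choose a $(q+1)$-dimensional subspace of our functionals vanishing on $\mathbb V$. On its unit sphere, the map

$$\psi\mapsto\Big(\int_A\operatorname{sign}\psi(t)\,\mathbb P_t(B_j)\,\mu(dt)\Big)_{j\le q}$$

is odd. It is continuous because there are no atoms, so it has a zero $\psi$.

The function $M_{A\cap\{\psi\ge0\}}-M_{A\cap\{\psi<0\}}$ then integrates to zero over each $B_j$. Its norm is therefore at most $2\eta$. Since it equals $2M_{A\cap\{\psi\ge0\}}-M_A$, the lemma follows. $\square$

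**Proof of Theorem 1.** Suppose first that $\pi(\Theta)=1$. Fix $n$, and let $\mathbb P$ denote the joint law of $\theta\sim\pi$ and $X\sim\mathbb P_\theta$. Lemma 3 provides an atomless $\psi\in\ell^1$ such that $b(X)=\Pi(\psi\ge0|X)$ satisfies $\mathbb E|b(X)-1/2|\le\eta$.

The model on $\ell^2$ is dominated, so the posterior is absolutely continuous with respect to $\pi$. Hence $\psi$ is atomless under the posterior as well. It follows that $p_\psi$ is uniform on $(0,1)$ under $\mathbb P$, and that $p_{-\psi}=1-p_\psi$.

If $\psi(\theta)\le0$, then $p_\psi\ge b(X)$. If $\psi(\theta)>0$, then $p_{-\psi}\ge1-b(X)$. By Remark 1 and Markov's inequality,

$$\begin{aligned}\int\mathcal E_n(\theta,\alpha)\,\pi(d\theta)&\ge\mathbb P\{p_\psi<\alpha,\ \psi(\theta)>0\}+\mathbb P\{p_{-\psi}<\alpha,\ \psi(\theta)\le0\}\\&\ge2\alpha-\mathbb P\{b(X)<\alpha\}-\mathbb P\{b(X)>1-\alpha\}\\&\ge2\alpha-\frac{\eta}{1/2-\alpha}.\end{aligned}$$

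Let $\eta\to0$.

In general, mark by primes the quantities computed from the prior $\pi(\cdot|\Theta)$. Then $p_\psi\le p_\psi'+\Pi(\Theta^c|X)$, so for $0<\eta<\alpha$,

$$\mathcal E_n(\theta,\alpha)\ge\mathcal E_n'(\theta,\alpha-\eta)-\mathbb P_\theta\{\Pi(\Theta^c|X)>\eta\}.$$

Integrate over $\Theta$, apply the first part and Lemma 1(ii), and let $\eta\to0$.

Finally, suppose that $\limsup_n\mathcal E_n\le2\alpha-\eta$ on a subset of $\Theta$ of positive mass. The bound just proved, applied to that subset, contradicts Fatou's lemma. $\square$

**Proof of Theorem 2.** Among subspaces of at most countable dimension, choose one of maximal prior mass and call it $\mathbb V_\pi$. The span of a maximizing sequence is such a subspace. On its complement $A$, the prior charges no finite-dimensional subspace. Take $\sigma_n=1$, and replace $\pi$ by the prior $\mu=\pi(\cdot|\Theta_0)$ of Lemma 1(i).

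(i) Given $\eta>0$, choose a finite-dimensional $\mathbb V_0\subset\mathbb V_\pi$ with $\mu(\mathbb V_\pi\setminus\mathbb V_0)\le\eta$. Let $\psi$ be given by Lemma 3 with $\mathbb V=\mathbb V_0+\mathbb R\theta$. Since $\theta\notin\mathbb V_0$, there is $\chi\in c_{00}$ that vanishes on $\mathbb V_0$ and has $\chi(\theta)=1$.

For $\delta>0$, the half-space $H_\delta=\{\psi+\delta\chi\ge\delta\}$ has $\theta$ on its boundary and does not meet $\mathbb V_0$. As $\delta\downarrow0$, its indicator converges $\mu$-a.e. on $A$ to that of $\{\psi\ge0\}$. For small $\delta$, therefore,

$$\int\big(p_{\psi+\delta\chi}-\tfrac12\big)_+L\,d\gamma=\big\|(M_{H_\delta}-L/2)_+\big\|_1\le3\eta .$$

Since $\mathbb P_\theta\ll L\gamma$ and $\eta$ is arbitrary, Remark 1 gives (i). If $\pi$ is infinite-dimensional, use $A=\mathbb R^\infty$, $\mathbb V=\mathbb R\theta$ and $\psi$ itself. This works for every $\theta\in\ell^2$.

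(ii) For $\psi\in c_{00}$, let $G$ be the distribution function of $Y=\psi(\hat\theta-\theta)$ under $\mathbb P_\theta$. At the point $Y$, the two distribution functions being compared take the values $p_\psi$ and $G(Y)$. The variable $G(Y)$ is stochastically at least as large as a uniform variable. Hence the expected distance is at least

$$\mathbb E_\theta(G(Y)-\alpha)_+-\mathbb P_\theta\{p_\psi\ge\alpha\}\ge\tfrac12(1-\alpha)^2-\mathbb P_\theta\{p_\psi\ge\alpha\}.$$

Apply (i) and let $\alpha\downarrow1/2$. $\square$

**Proof of Corollary 1.** The exceptional subspaces of the countably many priors span a space of at most countable dimension. Choose $\theta\in\Theta$ outside it. At every $n$ for which $m$ is not singular to $\mathbb P_0$, Theorem 2(ii) bounds the expectation of the distance in (1) below by $1/8$. There can be only finitely many such $n$. $\square$

**Proof of Lemma 4.** Apply Lemma 8 with $i=N$ and with $i=\lfloor N/2\rfloor$. This gives $y_+-y_-\to0$, and hence the claims on $J$. If $n$ is not regular, then $k-u_0\in(y_-,y_+)$ for some integer $k$. This event has prior probability at most $y_+-y_-$.

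(a) For the indices in question, $k-u_0\le y_-$. So $\theta_k^2\ge2^{-N}\ge\sigma/2$.

(b) If $|\theta_k|\ge\sigma^2$, then $k-u_0$ lies in a cell $[x_i,x_{i+1})$ with $i\le2N$. By (5), its distance to both endpoints is at least $c(u_0)(2N+2)^{-2}$. This exceeds $J\sigma$ for large $n$.

(c) For $u\in W$ and $k>J$, let $i_k$ be the index of the cell containing $k-u$. Since $J\sigma\le\sqrt\sigma$, we have $i_{J+1}\ge8^N\ge\sigma^{-3}$. Since $x_{8^i}<x_i+1$ for large $i$, we also have $i_{k+1}\ge8^{i_k}$. In particular, $i_{J+r}\ge8^{r-1}\sigma^{-3}$. The claims now follow from $f_k(u)\le2^{-i_k}$, from (6), and from $8^i/8\ge(i+3)^2$ for large $i$. $\square$

**Proof of Lemma 5.** Write $ds$ for the law of fair signs. Let $\mathcal S=\{s:s_k=s_k^0,\ 2\le k<J\}$ and $\kappa=\sigma2^{2-J}$. On $\mathbb R\times\mathcal S$ define

$$\tilde t(u,s)=\theta+(u-u_0)v+(s_J-s_J^0)f_J(u_0)\mathbf e_J .$$

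With respect to $du\,ds$, the posterior has density proportional to $\Lambda(t(u,s))1_{(0,1)}(u)$. Since $v\perp\mathbf e_J$, the law $Q$ has density proportional to $\Lambda(\tilde t(u,s))1_{\mathcal S}(s)$. The integral of this last function is

$$\kappa\,\frac{\sqrt{2\pi}}{\|v\|}\,\frac{e^{Z^2/2}}{2w}\ge c\kappa,$$

with an absolute constant $c>0$. It therefore suffices to show that the two unnormalized densities are at $L^1$-distance $o_{\mathbb P}(\kappa)$.

On $W\times\mathcal S$, Lemma 4 shows that $t$ and $\tilde t$ agree in the coordinates $k<J$, and that

$$\mathbb E_\theta|\Lambda(t)-\Lambda(\tilde t)|\le\|t-\tilde t\|/\sigma\le JF(J-2)+2\sigma=o(1/J).$$

This region has measure $2J\kappa$, so its expected contribution is $o(\kappa)$.

For the remaining region use the event

$$G=\{|X_1-u_0|\le J\sigma/2\}\cap\{s_k^0X_k\ge|\theta_k|/2\text{ for }2\le k<J\}.$$

Lemma 4(a) gives $\mathbb P_\theta(G)\to1$. Also $\mathbb E_\theta[\Lambda(t)1_G]=\mathbb P_t(G)$ for all $t\in\ell^2$.

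If $u\notin W$, both $\mathbb P_t(G)$ and $\mathbb P_{\tilde t}(G)$ are at most $\exp(-(u-u_0)^2/(8\sigma^2))$. The integral of this bound over $W^c\times\mathcal S$ is $o(\kappa)$.

If $s\notin\mathcal S$, some coordinate $t_k$ with $2\le k<J$ has the wrong sign. Then $\mathbb P_t(G)\le\exp(-1/(16\sigma))=o(\kappa)$. $\square$

**Proof of Lemma 6.** Put

$$R(u,s)=\sum_{k>J}\psi_ks_kf_k(u),\qquad\rho(u)=\sum_{k>J}|\psi_k|f_k(u).$$

Then $D=a(u-u_0)+R(u,s)-R(u_0,s^0)$. The function $\rho$ is continuous and nondecreasing, and $|R|\le\rho$.

We first show that a single term dominates $R$ for most $u$. Let $J<k<l=J+r$ and $\psi_k\psi_l\ne0$. By Lemma 4(c), the logarithm of the ratio $|\psi_l|f_l/(|\psi_k|f_k)$ has derivative at least $8^{r-2}\sigma^{-3}/2$ almost everywhere on $W$. So the ratio lies in $[4^{-r},4^r]$ on a set of length at most $Cr8^{-r}\sigma^3$. The union $T_0$ of these sets has measure at most $C\sigma^3\sum_rr^28^{-r}$, which is at most $\sigma^2$ for large $n$.

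Outside $T_0$, each term of $\rho$ other than the largest is at most $4^{-(k-J)}$ times the largest, where $k$ is its index. These terms sum to at most a third of the largest. Hence $|R(u,s)|\ge\rho(u)/2$, and the sign of $R$ is the sign of its largest term.

Let $u^*$ be the infimum of the points of $[u_0,u_0+J\sigma]$ at which $\rho>|a|\sigma^2$. If there are none, let $u^*=u_0+J\sigma$. Put

$$T=T_0\cup[u_0-2\sigma^2,u_0+2\sigma^2]\cup[u^*,u^*+\sigma^2].$$

In case (i), $\rho(u^*)$ is positive and at least $\max(|a|\sigma^2,\rho(u_0))$. Since $u>u^*+\sigma^2$, Lemma 4(c) gives

$$|R(u,s)|\ge\tfrac12e^{1/(8\sigma)}\rho(u^*)>(J/\sigma+1)\rho(u^*)\ge|a|J\sigma+\rho(u_0).$$

So $D$ has the sign of $R$, which is a fair sign.

In case (ii), $\rho(u)$ and $\rho(u_0)$ are both at most $|a|\sigma^2$, while $|u-u_0|>2\sigma^2$. Thus the linear term determines the sign of $D$ if $a\neq0$, and $D=0$ if $a=0$. $\square$

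**Proof of Theorem 3.** On a subspace of dimension $d$, some $d$ coordinates determine the point. For each $u$, such a subspace therefore contains at most $2^d$ of the points $t(u,s)$, and so it has prior mass zero.

The set of $u\in(0,1)$ with $\operatorname{dist}(u+x_i,\mathbb Z)<(i+1)^{-2}$ has measure at most $2(i+1)^{-2}$. The Borel-Cantelli lemma gives (5) for almost every $u$.

Fix $\theta\in\Theta_*$. Below, $r_n$ denotes random variables that tend to zero in $\mathbb P_\theta$-probability and do not depend on $\psi$.

*Proof of (ii) and (iii).* Given $\psi\in c_{00}$, choose a sign $s^*$ and a weight $w^*$ as follows.

- If $|\theta_J|\ge\sigma^2$, put $s^*=s_J^0$ and $w^*=w$.
- If $|\theta_J|<\sigma^2$, choose $s^*$ with $\psi_Js^*\ge0$ and put $w^*=1/2$. Along such $n$, $w\to1/2$ in probability.

In both cases $Q(s_J=s^*)\ge w^*-r_n$. Moreover, $w^*$ does not depend on $\psi$, is independent of $Z$, and satisfies $\mathbb E_\theta[1/w^*]=2$.

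For $s\in\mathcal S$ with $s_J=s^*$, consider

$$g(u)=\sum_{k\le J}\psi_k\big(t_k(u,s)-\theta_k\big).$$

By Lemma 4, $g$ is affine on $W$ in the first case. In the second it is an affine function plus $|\psi_J|f_J$. In both cases $g$ is convex on $W$ and $g(u_0)\ge0$. Taking for $a$ a subgradient of $g$ at $u_0$, we get

$$\psi(t(u,s))-\psi(\theta)\ge D(u,s),\qquad u\in W.\tag{7}$$

By Lemma 6, on one half of $W$, outside $T$, we have $D\ge0$ for at least half of the sign choices. This is the left half if $a<0$ and $u^*>u_0$, and the right half otherwise. The choice does not depend on the data.

Now $Q(u>u_0)=\Phi(Z)$ and $Q(u\in T)\le C\sigma$, while $Q(u\notin W)\to0$ in probability. Lemma 5 therefore gives, simultaneously for all $\psi\in c_{00}$,

$$p_\psi\ge\tfrac12w^*U_\psi-r_n,\tag{8}$$

where $U_\psi$ is a nonrandomly chosen one of the uniform variables $\Phi(Z)$ and $1-\Phi(Z)$. For every $\beta>\alpha$,

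$$\mathbb P_\theta\{w^*U_\psi/2\le\beta\}\le2\beta\,\mathbb E_\theta[1/w^*]=4\beta .$$

This proves (ii). A union bound over the two choices of $U_\psi$ in (8) gives

$$\limsup_n\ \mathbb P_\theta\Big\{\inf_{\psi\in c_{00}}p_\psi\le\alpha\Big\}\le8\alpha .$$

If a closed convex set of posterior mass at least $1-\alpha$ omits $\theta$, strict separation provides $\psi\in\ell^2$ with $p_\psi\le\alpha$. By Remark 1, the infimum over $c_{00}$ is then at most $\alpha$. This proves (iii).

*Proof of (i).* Consider the $n$ that are regular for $\theta$. Along these, $w\to1$ in probability, and (7) is an equality. Replacing $\psi$ by $-\psi$ if necessary, assume $a\ge0$. Fix $\beta\in(\alpha,1/3)$.

If $u^*=u_0$, Lemmas 5 and 6 give $\min(p_\psi,p_{-\psi})\ge\Phi(Z)/2-r_n$. The two-sided error is then at most $2\beta+o(1)$.

If $u^*>u_0$, put $d=\|v\|(u^*-u_0)/\sigma$, so that $Q(u>u^*)=\Phi(Z-d)$. The same lemmas give

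$$p_\psi\ge h(Z)-r_n,\qquad p_{-\psi}\ge1-h(Z)-r_n,\qquad h(z)=\Phi(z)-\tfrac12\Phi(z-d).$$

If $h(z_1)<\beta$, then $\Phi(z_1)<2\beta$. If $1-h(z_2)<\beta$, then $\Phi(z_2)>1-\beta$. Any such pair has $z_1<z_2$, and adding the two defining inequalities yields

$$\Phi(z_1)+1-\Phi(z_2)<2\beta+\tfrac12\big(\Phi(z_1-d)-\Phi(z_2-d)\big)<2\beta .$$

Taking the supremum over $z_1$ and the infimum over $z_2$, we obtain

$$\mathbb P_\theta\{\min(h(Z),1-h(Z))<\beta\}\le2\beta .$$

If no $z_2$ exists, this bound follows directly from $\Phi(z_1)<2\beta$.

We have shown that $(\mathcal E_n^\pm(\theta,\alpha)-2\alpha)_+\,1\{n\text{ is regular for }\theta\}\to0$ for every $\theta\in\Theta_*$. By Lemma 4 and dominated convergence, $\int(\mathcal E_n^\pm-2\alpha)_+\,d\pi_*\to0$. On the other hand, $\mathcal E_n\le\mathcal E_n^\pm$, and $\int\mathcal E_n\,d\pi_*\ge2\alpha$ by Theorem 1. Both errors therefore converge to $2\alpha$ in $L^1(\pi_*)$. $\square$

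**Proof of Lemma 7.** The left side is at most 2. It thus suffices to prove the bound $7\delta^{1/8}$ whenever $0<\delta\le1$ and $\|L-1\|_1\le\delta$. Put $G=\{L\le1+\sqrt\delta\}$. Then $\gamma(G^c)\le\sqrt\delta$ and $\int_{G^c}L\,d\gamma\le2\sqrt\delta$.

For independent $s,t\sim\mu$, define

$$q_\pm=\gamma\big(G-(s\pm t)\big),\qquad k_\pm=\int_G\phi_s\phi_{\pm t}\,d\gamma=e^{\pm\langle s,t\rangle}q_\pm .$$

Convolution contracts total variation, so the law of $s\pm t+\varepsilon$ is within $2\delta$ of $\gamma$. Hence $\mathbb Eq_\pm\ge1-3\sqrt\delta$. Also,

$$\mathbb Ek_\pm=\int_GL(x)L(\pm x)\,\gamma(dx)\le1+\sqrt\delta .$$

Since $\sqrt{k_+k_-}=\sqrt{q_+q_-}\ge q_++q_--1$, we obtain $\mathbb E(\sqrt{k_+}-\sqrt{k_-})^2\le14\sqrt\delta$.

As $k_+k_-\le1$, we have $(k_+-1)_+\le|k_+-k_-|$. The Cauchy-Schwarz inequality, together with $\mathbb E(\sqrt{k_+}+\sqrt{k_-})^2\le8$, gives $\mathbb E(k_+-1)_+\le11\delta^{1/4}$.

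Write $\bar g=\int g\,d\mu$. Then

$$\int_GL_g^2\,d\gamma=\mathbb E[g(s)g(t)k_+]\le\bar g^2+11\delta^{1/4},\qquad\int_GL_g\,d\gamma\ge\bar g-2\sqrt\delta .$$

It follows that $\int_G(L_g-\bar g)^2\,d\gamma\le15\delta^{1/4}$. The set $G^c$ contributes at most $3\sqrt\delta$ to $\|L_g-\bar g\|_1$. The total is at most $4\delta^{1/8}+3\sqrt\delta\le7\delta^{1/8}$. $\square$

**Proof of Lemma 8.** Monotone convergence gives $x_i\to\sum_j1/j=\infty$. The gaps are

$$h_i=x_{i+1}-x_i=\sum_j\frac{\nu_j}{j(i+\nu_j)(i+1+\nu_j)} .$$

Termwise comparison gives $h_{i+1}\ge h_i/2$, and the first term gives $h_i\ge2/(i+3)^2$. Since $\nu_{j+1}\ge2\nu_j$, for $i\ge1$ we also have

$$h_i\le\sum_j\min(\nu_j/i^2,1/\nu_j)\le4/i.$$

Thus $x_i=O(\log i)$, which implies the stated decay of $F$.

On the $i$-th cell, $-F'=2^{-i-1}/h_i$. This is nonincreasing in $i$, so $F$ is convex. On the same cell $1/(2h_i)\le-F'/F\le1/h_i$, which gives (6).

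Finally,

$$x_{8^i}-x_i\le\sum_j\frac1j\min\Big(1,\frac{\nu_j}i,\frac{8^i}{\nu_j}\Big).$$

The terms with $\nu_j\le\sqrt i$ contribute at most $2/\sqrt i$. Those with $\nu_j\ge16^i$ contribute at most $2^{1-i}$. For large $i$ at most two terms remain, and their indices $j$ tend to infinity. Hence $x_{8^i}-x_i\to0$. $\square$
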